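# Central limit theorems for Markov chains based on Wasserstein contraction: a short direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jin and Tan (2020) gave two central limit theorems (CLTs) for Lipschitz functions of a Markov chain, assuming a convergence rate in Wasserstein distance and a second moment of the invariant distribution. One holds from almost every starting point, and the other from every point of a compact state space. We prove both by a single short argument, which covers every starting point without compactness. It uses no martingale CLT, ergodic theorem or spectral perturbation theory. An explicit approximate eigenfunction reduces the problem to the steps that prove the CLT for independent variables: a second-order Taylor expansion, a telescoping sum and Lévy's continuity theorem.

**Keywords:** Characteristic function, Markov chain Monte Carlo, Perturbed test function, Poisson's equation, Wasserstein distance.

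## 1. Introduction

Error estimates for Markov chain Monte Carlo rest on CLTs, which are traditionally deduced from convergence in total variation distance. See Jones (2004) for a survey. For many chains, Wasserstein distance is easier to control, and some chains converge in Wasserstein distance but not in total variation.

Jin and Tan (2020) obtained two CLTs directly from Wasserstein bounds. Their Theorem 9 concerns almost every starting point. Its proof invokes the martingale approximation of Maxwell and Woodroofe (2000) and a CLT of Derriennic and Lin (2003). Their Theorem 10 concerns every point of a compact space. Its proof invokes Poisson's equation, the strong law of Breiman (1960) and a martingale CLT.

Several related results also rest on martingales. Komorowski and Walczuk (2012) treat non-stationary processes in continuous time under bounded moments of order $2+\delta$. Gulgowski et al. (2019) extend the stationary CLT of Gordin and Lifšic (1978) to non-stationary chains with a Wasserstein spectral gap. Papp and Power (2026) record a CLT under one-step contraction as folklore. The main alternative is the spectral method of Nagaev (1957), which Hennion and Hervé (2004) develop for random Lipschitz maps using quasi-compactness and a perturbation theorem.

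The simplest proof that we know how to assemble from the literature has four steps:

1. Solve Poisson's equation in the Lipschitz class (see, e.g., Hofstadler, 2026, Theorem 3.4).
2. Form the martingale of Gordin and Lifšic.
3. Verify the conditional variance and Lindeberg conditions, using Birkhoff's ergodic theorem for almost every start, or Breiman's strong law in the compact case.
4. Apply a martingale CLT, such as that of Brown (1971).

Most of the work in that proof lies inside the theorems quoted in the last two steps.

Our contribution is a proof that keeps the first step and replaces the other three, including the theorems they quote, by one computation. The characteristic function of an additive functional is obtained by iterating $T_tf=e^{itg}Qf$. We show that
$$f_t=e^{ith}+t^2w$$
is nearly an eigenfunction of $T_t$, with eigenvalue $e^{-\sigma^2t^2/2}$. Here $h$ solves Poisson's equation and $w$ is bounded and Lipschitz. The key observation concerns how the error accumulates over $n$ steps from a fixed point: its stationary mean is multiplied by $n$, but its Lipschitz constant is multiplied only by a constant. A crude bound on the latter therefore handles every starting point. The result is Theorem 1, which contains both CLTs of Jin and Tan.

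The ingredients have precedents. The operator $T_t$ is Nagaev's. Correcting a test function to first and second order, with the last correction only approximate, is the perturbed test function method (Kurtz, 1973; Papanicolaou et al., 1977). Poisson's equation has also been combined with characteristic functions by Hervé (2008), for rates in the CLT, and by Brown et al. (2026), for a converse to it. Lemmas 1 and 2 below are standard, and we include their proofs. We have not seen the resulting argument in the literature on Wasserstein CLTs. We make no priority claim for the statement of Theorem 1.

Section 2 fixes notation and lists the textbook facts we use. Section 3 contains the entire proof. Section 4 gives two examples.

## 2. Preliminaries for Markov chains and their CLTs

### 2.1. On Markov chains and Lipschitz functions

Let $(\mathcal X,\psi)$ be a Polish metric space. Let $\Phi=\{X_0,X_1,\dots\}$ be a Markov chain on $\mathcal X$ with transition function $Q$ and invariant probability measure $\pi$. Write $Qf(x)=\int f(y)\,Q(x,dy)$ and $\pi(f)=\int f\,d\pi$. Expectations for the chain started from $x$ and from $\pi$ are denoted by $E_x$ and $E_\pi$.

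For $f:\mathcal X\to\mathbb C$, let $\operatorname{Lip}(f)$ be the least constant $L$ such that $|f(x)-f(y)|\le L\psi(x,y)$ for all $x,y$. Note that $\operatorname{Lip}(|f|)\le\operatorname{Lip}(f)$.

Bounded Lipschitz functions are dense in $L^1(\pi)$. Indeed, Borel sets can be approximated in measure by closed sets $F$, and $(1-j\psi(\cdot,F))_+$ decreases to $1_F$ as $j\to\infty$.

### 2.2. On characteristic functions

For a real measurable function $g$ and $t\in\mathbb R$, put
$$S_n(g)=g(X_0)+\dots+g(X_n),\qquad T_tf=e^{itg}\,Qf .$$
By the Markov property and induction, for bounded measurable $f$,
$$E_x\,e^{itS_n(g)}=T_t^{\,n+1}1(x),\qquad |T_t^{\,k}f|\le Q^k|f|. \tag{2.1}$$

If a real random variable $Y$ has mean $0$ and finite variance $\tau^2$, then Taylor's formula gives
$$|Ee^{itY}-1|\le \frac{\tau^2t^2}{2},\qquad \lim_{t\to0}\frac{Ee^{itY}-1}{t^2}=-\frac{\tau^2}{2}. \tag{2.2}$$

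We also use Lévy's continuity theorem in the following form. If $Ee^{isY_n}\to e^{-\sigma^2s^2/2}$ for every real $s$, then $Y_n\Rightarrow N(0,\sigma^2)$. Here $N(0,0)$ is the point mass at $0$.

## 3. Main results

We construct the approximate eigenfunction in Section 3.1 and deduce the CLT in Section 3.2.

### 3.1. An approximate eigenfunction based on convergence rates in Wasserstein distance

The Wasserstein distance $W_\psi(\mu,\nu)$ is the infimum of $\int\psi\,d\gamma$ over all couplings $\gamma$ of $\mu$ and $\nu$. Throughout Section 3 we make the two assumptions of Jin and Tan (2020).

**$A_1$.** For some $x_0\in\mathcal X$, $\int\psi(x_0,x)^2\,\pi(dx)<\infty$.

**$A_2$.** There are a constant $C>0$ and a rate function $r\ge0$ with $\sum_{k=0}^{n-1}r(k)=o(n^{1/2})$ such that
$$W_\psi\big(Q^n(x,\cdot),Q^n(y,\cdot)\big)\le C\,r(n)\,\psi(x,y)\qquad\text{for all }x,y\in\mathcal X,\ n\ge0 .$$

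By $A_1$, every Lipschitz function belongs to $L^2(\pi)$. This includes the $1$-Lipschitz function
$$d(x)=\int\psi(x,y)\,\pi(dy).$$

The first lemma is the usual submultiplicativity argument for contraction coefficients (Douc et al., 2018, Section 20.3; Hofstadler, 2026, Remark 2.4).

**Lemma 1** *There is a constant $K<\infty$ such that, for every Lipschitz $f:\mathcal X\to\mathbb C$, the functions $Q^k|f|$ are finite everywhere, and*
$$\sum_{k=0}^\infty\operatorname{Lip}(Q^kf)\le K\operatorname{Lip}(f), \tag{3.1}$$
$$\sum_{k=0}^\infty|Q^kf(x)-\pi(f)|\le K\,d(x)\operatorname{Lip}(f)\qquad\text{for all }x\in\mathcal X. \tag{3.2}$$

**Proof.** Since $\pi(Q^k|f|)=\pi(|f|)<\infty$, the function $Q^k|f|$ is finite at some point $y$. By $A_2$, any $Q^k(x,\cdot)$ can be coupled with $Q^k(y,\cdot)$ at finite cost, so $Q^k|f|$ is finite everywhere. Integrating $|f(x')-f(y')|\le\operatorname{Lip}(f)\psi(x',y')$ against couplings now gives
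$$\operatorname{Lip}(Q^kf)\le Cr(k)\operatorname{Lip}(f).$$

The averages of $r$ tend to $0$, so $Cr(m)\le1/2$ for some $m\ge1$. Hence $\operatorname{Lip}(Q^{jm+l}f)\le2^{-j}Cr(l)\operatorname{Lip}(f)$ for $j,l\ge0$, and (3.1) holds with $K=2C\sum_{l<m}r(l)$. Finally, invariance gives
$$|Q^kf(x)-\pi(f)|=\Big|\int\big(Q^kf(x)-Q^kf(y)\big)\,\pi(dy)\Big|\le d(x)\operatorname{Lip}(Q^kf),$$
and summing over $k$ gives (3.2). $\square$

The second lemma solves Poisson's equation approximately when the right-hand side is only integrable.

**Lemma 2** *Let $u\in L^1(\pi)$ satisfy $\pi(u)=0$, and let $\epsilon>0$. There is a bounded Lipschitz function $w$ with $\pi(|u-(w-Qw)|)<\epsilon$.*

**Proof.** Choose a bounded Lipschitz $b$ with $\pi(|u-b|)<\epsilon/2$, so that $|\pi(b)|<\epsilon/2$. The function $w_m=\sum_{k<m}Q^kb$ is bounded and Lipschitz. By (3.2), $w_m-Qw_m=b-Q^mb$ converges pointwise and boundedly to $b-\pi(b)$. Take $w=w_m$ with $m$ large. $\square$

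Now fix a real Lipschitz function $g$ with $\pi(g)=0$, and let
$$h=\sum_{k=0}^\infty Q^kg .$$
By Lemma 1, the series converges everywhere, $h$ is Lipschitz, and the partial sums are dominated by $K\operatorname{Lip}(g)\,d$. Since $Qd$ is finite, we may apply $Q$ term by term. Thus $h-Qh=g$ everywhere. Define
$$v=Q(h^2)-(Qh)^2,\qquad \sigma^2=\pi(v)=\pi(h^2)-\pi\big((Qh)^2\big)<\infty. \tag{3.3}$$
Here $v(x)\in[0,\infty]$ is the variance of $h(X_1)$ given $X_0=x$. It is finite for $\pi$-almost every $x$.

**Proposition 1** *Let $\epsilon>0$, and let $w$ be given by Lemma 2 for $u=(\sigma^2-v)/2$. Set*
$$f_t=e^{ith}+t^2w,\qquad \lambda_t=e^{-\sigma^2t^2/2},\qquad R_t=T_tf_t-\lambda_tf_t .$$
*Then $\operatorname{Lip}(f_t)\to0$ and $\operatorname{Lip}(R_t)\to0$ as $t\to0$, and $\pi(|R_t|)\le\epsilon t^2$ for all sufficiently small $|t|$.*

**Proof.** The first two claims follow from
$$\operatorname{Lip}(f_t)\le|t|\operatorname{Lip}(h)+t^2\operatorname{Lip}(w)$$
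and, by the product rule and (3.1),
$$\operatorname{Lip}(R_t)\le|t|\operatorname{Lip}(g)\sup|f_t|+(K+1)\operatorname{Lip}(f_t).$$

For the third, let $\varphi_t(x)=E_x\,e^{it(h(X_1)-Qh(x))}$. Since $g+Qh=h$, we have $T_te^{ith}=e^{ith}\varphi_t$. Hence
$$\frac{R_t}{t^2}=e^{ith}\,\frac{\varphi_t-\lambda_t}{t^2}+T_tw-\lambda_tw .$$
At every point where $v$ is finite, (2.2) shows that the right-hand side tends to
$$\frac{\sigma^2-v}{2}+Qw-w=u-(w-Qw)$$
as $t\to0$. By (2.2) again, its modulus is at most $(v+\sigma^2)/2+2\sup|w|$, which is $\pi$-integrable. Dominated convergence gives $\pi(|R_t|)/t^2\to\pi(|u-(w-Qw)|)<\epsilon$. $\square$

### 3.2. CLT for every starting point

**Theorem 1** *Suppose $A_1$ and $A_2$ hold, and let $g$ be a real Lipschitz function with $\pi(g)=0$. Then $\lim_{n\to\infty}n^{-1}E_\pi(S_n(g)^2)$ exists and equals the finite number $\sigma^2$ in (3.3). For every starting point $X_0=x\in\mathcal X$, and more generally for every initial distribution,*
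$$\frac{S_n(g)}{\sqrt n}\Rightarrow N(0,\sigma^2),\qquad\text{as }n\to\infty .$$

**Proof.** By (3.2), $\sum_k\pi(|g\,Q^kg|)\le K\operatorname{Lip}(g)\,\pi(|g|d)<\infty$. Therefore
$$\frac{E_\pi(S_n(g)^2)}{n+1}=\pi(g^2)+2\sum_{k=1}^n\Big(1-\frac{k}{n+1}\Big)\pi(g\,Q^kg)\longrightarrow\pi\big(g(2h-g)\big).$$
This limit is $\sigma^2$, because $g(2h-g)=(h-Qh)(h+Qh)$.

Now fix $x\in\mathcal X$, $s\in\mathbb R$ and $\epsilon>0$. Put $t=s/\sqrt n$, and take $f_t,\lambda_t,R_t$ from Proposition 1. Telescoping gives
$$T_t^{\,n+1}f_t-\lambda_t^{n+1}f_t=\sum_{k=0}^{n}\lambda_t^{n-k}\,T_t^{\,k}R_t .$$
Since $0<\lambda_t\le1$, (2.1) and (3.2) yield
$$\big|T_t^{\,n+1}f_t(x)-\lambda_t^{n+1}f_t(x)\big|\le\sum_{k=0}^nQ^k|R_t|(x)\le(n+1)\,\pi(|R_t|)+K\,d(x)\operatorname{Lip}(R_t). \tag{3.4}$$
By Proposition 1, the upper limit of the right-hand side as $n\to\infty$ is at most $\epsilon s^2$.

Next, $f_t\to1$ pointwise and boundedly. Hence $\lambda_t^{n+1}f_t(x)\to e^{-\sigma^2s^2/2}$, and (2.1) and (3.2) also give
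$$\big|T_t^{\,n+1}f_t(x)-T_t^{\,n+1}1(x)\big|\le Q^{n+1}|f_t-1|(x)\le\pi(|f_t-1|)+K\,d(x)\operatorname{Lip}(f_t)\longrightarrow0 .$$
Combining these facts with (3.4), we obtain
$$\limsup_{n\to\infty}\Big|E_x\,e^{isS_n(g)/\sqrt n}-e^{-\sigma^2s^2/2}\Big|\le\epsilon s^2 .$$
As $\epsilon$ is arbitrary, the characteristic functions converge for every $x$. By bounded convergence, they converge under any initial distribution. Lévy's continuity theorem completes the proof. $\square$

**Remark 1** Theorem 9 of Jin and Tan (2020) is the conclusion of Theorem 1 for ergodic chains, $\operatorname{Lip}(g)\le1$ and $\pi$-almost every $x$. Their Theorem 10 gives it for every $x$ when $\mathcal X$ is compact, $Q$ is weak Feller with a unique invariant distribution, and $\sum_kr(k)<\infty$. Both are special cases of Theorem 1.

**Remark 2** Although $A_2$ appears to allow subgeometric rates, the proof of Lemma 1 shows that it forces a geometric one. This fills a gap in the proof of Theorem 6 of Jin and Tan (2020), which needs $\sum_nn^{-3/2}\sum_{k<n}r(k)<\infty$. That does not follow from $\sum_{k<n}r(k)=o(n^{1/2})$ alone, as $r(k)=1/(\sqrt{k+2}\,\log(k+2))$ shows. For the discrete metric, $A_2$ forces uniform ergodicity, so the independence sampler in their Section 4.1 does not satisfy it.

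A later version of their preprint (Jin, revised version) assumes instead that $W_\psi(Q^n(x,\cdot),\pi)\le\Lambda(x)r(n)$. That different hypothesis does allow subgeometric convergence, and we do not treat it here.

## 4. Applications

### 4.1. CLT for an autoregressive chain

Consider the example in Section 4.3 of Jin and Tan (2020). On $[0,1]$ with the Euclidean metric, let
$$X_{n+1}=aX_n+(1-a)\theta_{n+1}, \tag{4.1}$$
where $0<a<1$ and the $\theta_n$ are independent Bernoulli$(1/2)$ variables. The law $\pi$ of $(1-a)\sum_{k\ge0}a^k\theta_{k+1}$ is invariant and satisfies $A_1$. Driving two copies with the same variables $\theta_n$ verifies $A_2$ with $r(n)=a^n$.

For $g(x)=x-1/2$, we have $Qg=ag$ and $h=g/(1-a)$. Thus $h(X_1)-Qh(X_0)=\theta_1-1/2$, and $v\equiv\sigma^2=1/4$. We may take $w=0$, and $f_t$ is then an exact eigenfunction:
$$T_te^{ith}=\cos(t/2)\,e^{ith}.$$

Here $\pi(g^2)=(1-a)/(4(1+a))$, which differs from $\sigma^2$. The formula $\sigma^2=\pi(g^2)$ at the end of the proof of Theorem 10 in Jin and Tan (2020) should therefore be replaced by (3.3). The statement of that theorem is unaffected.

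### 4.2. CLT from a starting point with infinite variance

Assumptions $A_1$ and $A_2$ do not give second moments from every starting point. Let $\mathcal X=\{-1\}\cup[0,\infty)$ with the Euclidean metric. On $[0,\infty)$, let the chain follow (4.1) with $a=1/2$. From $-1$, let it jump to an independent variable $Y\ge0$ with finite mean and infinite variance.

The uniform distribution on $[0,1]$ is invariant, so $A_1$ holds. For $y\ge0$ and $n\ge1$, the coupling of Section 4.1 gives
$$W_\psi\big(Q^n(-1,\cdot),Q^n(y,\cdot)\big)\le2^{-n}(2EY+y+1)\le(2EY+1)\,2^{-n}\,\psi(-1,y).$$
Thus $A_2$ holds with $C=2EY+1$ and $r(n)=2^{-n}$.

Take $g(x)=x-1/2$ and $X_0=-1$. Then $S_n(g)$ has infinite variance for every $n\ge1$, yet Theorem 1 gives $S_n(g)/\sqrt n\Rightarrow N(0,1/4)$. No separate argument is needed for this start, because second moments enter (3.4) only through an integral against $\pi$.

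## References

Breiman, L. (1960). The strong law of large numbers for a class of Markov chains. *The Annals of Mathematical Statistics* **31** 801–803.

Brown, A., Rosenthal, J. S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. *arXiv:2609.07819*.

Brown, B. M. (1971). Martingale central limit theorems. *The Annals of Mathematical Statistics* **42** 59–66.

Derriennic, Y. and Lin, M. (2003). The central limit theorem for Markov chains started at a point. *Probability Theory and Related Fields* **125** 73–76.

Douc, R., Moulines, E., Priouret, P. and Soulier, P. (2018). *Markov Chains*. Springer.

Gordin, M. I. and Lifšic, B. A. (1978). The central limit theorem for stationary Markov processes. *Doklady Akademii Nauk SSSR* **239** 766–767.

Gulgowski, J., Hille, S., Szarek, T. and Ziemlańska, M. (2019). Central limit theorem for some non-stationary Markov chains. *Studia Mathematica* **246** 109–131.

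Hennion, H. and Hervé, L. (2004). Central limit theorems for iterated random Lipschitz mappings. *The Annals of Probability* **32** 1934–1984.

Hervé, L. (2008). Vitesse de convergence dans le théorème limite central pour des chaînes de Markov fortement ergodiques. *arXiv:0805.3418*.

Hofstadler, J. (2026). Pathwise stability of Wasserstein contractive Markov chain Monte Carlo. *arXiv:2602.19119*.

Jin, R. (revised version). Central limit theorems for Markov chains from Wasserstein convergence rates. Later version of *arXiv:2002.09427*.

Jin, R. and Tan, A. (2020). Central limit theorems for Markov chains based on their convergence rates in Wasserstein distance. *arXiv:2002.09427*, original version.

Jones, G. L. (2004). On the Markov chain central limit theorem. *Probability Surveys* **1** 299–320.

Komorowski, T. and Walczuk, A. (2012). Central limit theorem for Markov processes with spectral gap in the Wasserstein metric. *Stochastic Processes and their Applications* **122** 2155–2184.

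Kurtz, T. G. (1973). A limit theorem for perturbed operator semigroups with applications to random evolutions. *Journal of Functional Analysis* **12** 55–67.

Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *The Annals of Probability* **28** 713–724.

Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory of Probability and its Applications* **2** 378–406.

Papanicolaou, G. C., Stroock, D. and Varadhan, S. R. S. (1977). Martingale approach to some limit theorems. In *Papers from the Duke Turbulence Conference*. Duke University Mathematics Series III.

Papp, T. P. and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. *arXiv:2612.07272*.
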